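\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\title{Scattering Networks of Finite Depth and Nilpotent Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
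\maketitle

\begin{abstract}
Arias, Barbieri and Hern\'andez constructed scattering networks on a finite group $G$ from wavelets that are class functions, and showed that their features are approximately invariant at large depth. We ask when exact invariance can be reached after finitely many layers. We prove that a bank of such wavelets covering all nontrivial frequencies can achieve this if and only if $G$ is nilpotent, and that real wavelets can achieve it if and only if $G$ is a $2$-group. The same conditions decide whether finitely many layers can capture all the energy of every signal. When the wavelets are the irreducible characters, the symmetry group of layer $m$ is the $m$-th term of the upper central series, so the depth equals the nilpotency class. The obstruction for arbitrary wavelets comes from a rigidity property of the modulus on primitive $G$-sets. Examples show that it fails if the filters are not class functions, or if they may change from node to node.
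\\
\noindent\textbf{Keywords:} scattering, invariance, nilpotent groups, primitive actions, phase retrieval.
\end{abstract}

\tableofcontents

\section{Introduction}

A scattering network \cite{Mallat} alternates convolutions and moduli, and each layer is expected to remove some of the dependence of the signal on its position. In \cite{ABH} this construction is carried out on an arbitrary finite group $G$, with linear combinations of irreducible characters as wavelets. It is proved there, under an admissibility condition, that the energy reaching depth $m$ decays exponentially in $m$, and so does the effect of a translation on the features of that depth.

On an abelian group one can do better. If the wavelets are the characters, the first layer returns the moduli of the Fourier coefficients. These are exactly invariant, and nothing is left to propagate. In this work we determine the finite groups on which the wavelets can be chosen so that the network stops in this way, at some finite depth.

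\subsection{Results}

Section \ref{sec:depth} recalls the construction. A kernel $\gamma$ defines a low-pass filter $\phi$ and wavelets $\psi_1,\dots,\psi_J$, and a path $p=(j_1,\dots,j_m)$ defines
\[
U[p]f=|\psi_{j_m}*\cdots|\psi_{j_1}*f|\cdots|,\qquad S[p]f=\phi*U[p]f .
\]
We call the kernel \emph{covering} if every nontrivial irreducible character occurs in some wavelet. Some such condition is needed, since a network whose wavelets vanish stops on any group. The \emph{invariance depth} $D(\gamma)$ is the first depth at which all the $U[p]f$ are constant, for every $f$. Our main result, Theorem \ref{th:main}, states that
\begin{align*}
D(\gamma)<\infty \text{ for some covering kernel} &\iff G \text{ is nilpotent},\\
D(\gamma)<\infty \text{ for some covering kernel with real wavelets} &\iff G \text{ is a $2$-group}.
\end{align*}
It also gives the equivalent formulations in terms of the features $S[p]f$ and of their energy. In particular, no choice or training of a covering kernel produces a finite network on the affine and symmetric groups used in the experiments of \cite{ABH}.

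Sufficiency is the easy direction. With Theorem \ref{th:central} we show that, for character wavelets on any finite group, the translations fixing all signals at depth $m$ form the $m$-th term $Z_m(G)$ of the upper central series.

Necessity requires ruling out cancellations for arbitrary complex wavelets and at arbitrary depth. Such cancellations do occur: Example \ref{ex:dihedral} builds a finite network on the dihedral group of order $14$ by letting the kernel depend on the node. The proof must therefore use the fact that a wavelet can be repeated along a path. We restrict the network to a primitive $G$-set, for which Section \ref{sec:primitive} proves an uncertainty principle. In Section \ref{sec:propagator} we deduce that a wavelet which is essentially complex there loses, locally, at most a global phase (Proposition \ref{prop:rank}), and that its iterates never become constant (Proposition \ref{prop:iterate}). Real wavelets are excluded in Section \ref{sec:main} by a congruence coming from a Sylow subgroup. Section \ref{sec:examples} contains the examples.

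\subsection{Related work}

Exponential upper bounds for the propagated energy are known on graphs \cite{ZL}, on finite groups \cite{ABH}, and in a general framework containing both \cite{Getter}. On compact abelian groups, \cite[Theorem III.2]{Getter} gives the rate $1-1/s$ for zero-mean wavelets with at most $s$ frequencies. The case $s=1$ is the abelian example above. For nonabelian finite groups the rate given there is $1-1/|G|$. On $\RR^d$ the decay can be arbitrarily slow \cite{FG}, although energy is preserved under very weak hypotheses \cite{Getter26}. We know of no earlier characterization of the groups on which the energy can vanish at finite depth.

The idea of acquiring invariance one factor of the group at a time is due to Bruna, Szlam and LeCun \cite{BSL}, and Haar scattering \cite{CCM} acquires it one involution at a time. The constructions in Theorem \ref{th:central} and Example \ref{ex:solvable} are instances of this idea. Nilpotent groups also appear in \cite{FO}, in the different problem of phase retrieval from matrix coefficients.

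Several tools are borrowed. Proposition \ref{prop:uncertainty} treats spaces of functions with a common support. The case of a single function is due to Goldstein, Guralnick and Isaacs \cite{GGI}, and the use of minimal minimizers is the method of atoms from the theory of transitive graphs \cite{Watkins}. The generic rank of the modulus on a complex subspace of $\CC^n$ was determined in \cite{DEPRY}. This covers the case $\Psi\overline\Psi=0$ of Proposition \ref{prop:rank}, and Step 1 of our proof is close to their argument. In general we have to deal with real subspaces of $\CC^n$. For these we use a link between intensity and phase measurements similar to one in \cite{BCMN}, and a degree count in the spirit of the Noether--Fano method \cite{KSC}.

\section{The invariance depth}\label{sec:depth}

We follow the notation of \cite{ABH}. Let $\chi^1,\dots,\chi^k$ be the irreducible characters of $G$, of degrees $d_1,\dots,d_k$, with $\chi^1$ trivial. We write $L_gf(x)=f(g^{-1}x)$ and $\psi*f=|G|^{-1}\sum_g\psi(g)L_gf$, and we normalize the inner product of $L^2(G)$ so that the characters have norm one. Convolution with $d_r\chi^r$ is the orthogonal projection onto the span of the translates of $\chi^r$.

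A \emph{kernel} is a family $\gamma=\{\gamma_j:\{1,\dots,k\}\to\CC\}_{0\le j\le J}$ with $\sum_{j=0}^J|\gamma_j(r)|^2=1$ for all $r$. It defines
\[
\psi_j=\sum_{r=1}^k d_r\gamma_j(r)\chi^r,\qquad \phi=\psi_0,
\]
and the operators $U[p]$ and $S[p]$ for $p\in\Lambda_J^m=\{1,\dots,J\}^m$. For the empty path, $U[p]$ is the identity. By \cite[Section 3]{ABH},
\begin{equation}\label{eq:energy}
\|f\|^2=\sum_{l=0}^m\sum_{p\in\Lambda_J^l}\|S[p]f\|^2+\sum_{p\in\Lambda_J^{m+1}}\|U[p]f\|^2 .
\end{equation}
The kernel is \emph{admissible} if $\gamma_0$ has no zeros.

\begin{definition}
A kernel is \textbf{covering} if for every $r\ne1$ there is $j\ge1$ with $\gamma_j(r)\ne0$. Its \textbf{invariance depth} $D(\gamma)\in\{0,1,\dots,\infty\}$ is the least $m$ such that $U[p]f$ is constant for all $p\in\Lambda_J^m$ and all $f\in L^2(G)$.
\end{definition}

Since the filters are class functions, $U[p]$ and $S[p]$ commute with every $L_g$. If $\gamma$ is admissible, convolution with $\phi$ is invertible and preserves the space of constants. In that case
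\begin{equation}\label{eq:invariance}
D(\gamma)\le m\iff S[p]L_gf=S[p]f\quad\text{for all } p\in\Lambda_J^m,\ g\in G,\ f\in L^2(G).
\end{equation}

A \emph{character kernel} is a covering kernel for which each $\psi_j$, $j\ge1$, is a multiple of one nontrivial irreducible character. For a normal subgroup $N$, let $N^+$ be the preimage in $G$ of the centre of $G/N$. The upper central series is given by $Z_0(G)=\{1\}$ and $Z_{m+1}(G)=Z_m(G)^+$. The group is nilpotent if $Z_m(G)=G$ for some $m$, and the least such $m$ is its class.

\begin{theorem}\label{th:central} ({\bf Symmetry of a layer})
For a character kernel and every $m\ge0$,
\[
\{g\in G: L_gU[p]f=U[p]f\ \text{ for all } p\in\Lambda_J^m,\ f\in L^2(G)\}=Z_m(G).
\]
Hence $D(\gamma)$ is the nilpotency class of $G$, and is infinite if $G$ is not nilpotent.
\end{theorem}

\begin{proof}
The case $m=0$ is clear. For an irreducible character $\chi$, let $Z(\chi)=\{g:|\chi(g)|=\chi(1)\}$ be the group of elements represented by scalars. By Schur's lemma, $g\in Z(\chi)$ if and only if $[g,G]\subset\ker\chi$. Thus, for any set $Y$ of irreducible characters,
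\begin{equation}\label{eq:plus}
\bigcap_{\chi\in Y}Z(\chi)=\Big(\bigcap_{\chi\in Y}\ker\chi\Big)^+ ,
\end{equation}
an empty intersection being $G$.

Suppose that $f$ is invariant under a normal subgroup $N$. Then $\chi*f=0$ unless $N\subset\ker\chi$. In the latter case $N^+\subset Z(\chi)$, so each element of $N^+$ multiplies $\chi*f$ by a scalar of modulus one. In both cases $|\chi*f|$ is $N^+$-invariant. By induction, $Z_m(G)$ fixes all signals at depth $m$.

Conversely, let $Y_1$ consist of all nontrivial irreducible characters, and let $Y_{m+1}$ consist of the $\vartheta\in Y_1$ such that $\langle|\chi|,\vartheta\rangle\ne0$ for some $\chi\in Y_m$. We have $\vartheta(1)\,\vartheta*|\chi|=\langle|\chi|,\vartheta\rangle\vartheta$. So, when $f$ is the point mass at the identity, a positive multiple of $|\chi|$ occurs at depth $m$ for each $\chi\in Y_m$. The stabilizer of $|\chi|$ under translations is $Z(\chi)$, as one sees by evaluating at the identity. As for any class function, it is also the intersection of the kernels of the characters occurring in $|\chi|$. Setting $N_m=\bigcap_{\chi\in Y_m}\ker\chi$, we obtain from \eqref{eq:plus}
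\[
N_{m+1}=\bigcap_{\chi\in Y_m}Z(\chi)=N_m^+ .
\]
Since $N_1=\{1\}$, an element fixing all signals at depth $m$ lies in $N_{m+1}=Z_m(G)$.
\end{proof}

\section{Signals on a primitive $G$-set}\label{sec:primitive}

In this section and the next, $H$ is a maximal subgroup of $G$ which is not normal, $X=G/H$ and $n=|X|\ge3$. The action on $X$ is primitive: a nonempty subset that is equal to or disjoint from each of its translates is a point or all of $X$. Since $H$ is its own normalizer, distinct points have distinct stabilizers. By maximality, any two of these stabilizers generate $G$.

We give $\CC^X$ its standard inner product, and write $\CC_0^X$ for the functions with sum zero and $\delta_x$ for the point masses. Products and quotients of vectors are pointwise. For a subspace $V\subset\CC^X$ and $T\subset X$, we denote by $V_T$ the functions of $V$ supported in $T$, and by $V|_T$ the space of restrictions to $T$.

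\subsection{Invariant matroids}

The matroid of a subspace $V$ is that of the linear forms $v\mapsto v(x)$, $x\in X$. It is connected exactly when $\dim V|_T>\dim V_T$ for all $\emptyset\ne T\subsetneq X$. We use Edmonds' intersection theorem \cite{Edmonds}: for two matroids on $X$ with rank functions $\rk$ and $\rk'$, the largest common independent set has size $\min_{T\subset X}(\rk T+\rk'(X\setminus T))$.

\begin{lemma}\label{lem:matroid}
\begin{itemize}
\item[a)] A linear form on a $G$-invariant subspace of $\CC_0^X$ that is fixed by the stabilizers of two distinct points is zero.
\item[b)] A $G$-invariant matroid on $X$ of rank strictly between $0$ and $n$ is connected.
\item[c)] Two $G$-invariant matroids on $X$ of ranks $s\le s'$ have a common independent set of size $s$.
\end{itemize}
\end{lemma}

\begin{proof}
The form in a) is $G$-invariant, and $\CC_0^X$ does not contain the trivial representation. In b), the components are permuted by $G$. If there is more than one, they are points, and they are either all loops or all coloops. For c), let $I$ be a basis of the first matroid. Averaging $\rk T\ge|T\cap gI|$ over $g$ gives $\rk T\ge s|T|/n$. The corresponding bound holds for $\rk'$, and Edmonds' theorem applies.
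\end{proof}

\subsection{An uncertainty principle}

For a nonzero $G$-invariant subspace $V\subset\CC_0^X$, put
\[
\alpha_V=\frac{\dim V}{n}\in(0,1),\qquad \Delta_V(T)=\alpha_V|T|-\dim V_T .
\]
The function $\Delta_V$ is $G$-invariant and submodular, that is,
$\Delta_V(T\cap T')+\Delta_V(T\cup T')\le\Delta_V(T)+\Delta_V(T')$.

\begin{proposition}\label{prop:uncertainty} ({\bf Uncertainty})
Let $V,V'\subset\CC_0^X$ be nonzero $G$-invariant subspaces, and let $\emptyset\ne T\subsetneq X$.
\begin{itemize}
\item[a)] $\displaystyle\Delta_V(T)\ge\frac12+(1-2\alpha_V)\frac{|T|-n/2}{n-2}>0$.
\item[b)] If $\alpha_V<1/2$ and $V_T\ne0$, then $\Delta_V(T)>1/2$.
\item[c)] If $V\perp V'$ and both $V_T$ and $V'_T$ are nonzero, then $\Delta_V(T)+\Delta_{V'}(T)>1$.
\end{itemize}
\end{proposition}

\begin{proof}
a) The middle expression is affine in $|T|$. It equals $\alpha_V$ for $|T|=1$ and $1-\alpha_V$ for $|T|=n-1$. So it is positive, and it agrees with $\Delta_V$ at these two sizes. Let $\eta$ be $\Delta_V$ minus this expression, and minimize $\eta$ over the proper nonempty subsets. Both $\eta$ and $T\mapsto\eta(X\setminus T)$ are submodular. Replacing one by the other if necessary, we may assume that a smallest minimizer $T$ has $|T|\le n/2$. If $gT$ meets $T$, then $T\cup gT\ne X$, so $T\cap gT$ is also a minimizer and $gT=T$. By primitivity $T$ is a point, and the minimum is $0$.

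b) Among the proper subsets with $V_T\ne0$, choose $T$ minimizing $\Delta:=\Delta_V(T)$, and of least size subject to this. Suppose that $\Delta\le1/2$. Then $|T|\le n/2$ by a), and $|T|\ge2$ because $V\subset\CC_0^X$. By primitivity, every point lies in the same number $t\ge2$ of distinct translates $T'$ of $T$. If $T'\ne T$ meets $T$, then $T\cup T'\ne X$, and submodularity gives $\Delta_V(T\cap T')\le\Delta$. By the choice of $T$ we must have $V_{T\cap T'}=0$. Therefore
\begin{equation}\label{eq:overlap}
\alpha_V|T\cap T'|\le\Delta\qquad\text{for all translates } T'\ne T.
\end{equation}

Let $\Pi$ and $\Pi_T$ be the orthogonal projections onto $V$ and $V_T$, let $1_T$ be multiplication by the indicator of $T$, and let $u=\dim V_T$. The diagonal entries of $\Pi$ equal $\alpha_V$. Hence
\[
E_T:=\Pi1_T\Pi-\Pi_T=(\Pi-\Pi_T)1_T(\Pi-\Pi_T)
\]
is positive semidefinite with trace $\Delta>0$. Since $\sum_{T'}1_{T'}$ is $t$ times the identity,
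\begin{equation}\label{eq:trace}
(t-1)u=\sum_{T'\ne T}\tr(\Pi_T1_{T'})=\sum_{T'\ne T}\tr(\Pi_T\Pi_{T'})+\sum_{T'\ne T}\tr(\Pi_TE_{T'}).
\end{equation}
With $O=T\cap T'$ and Hilbert--Schmidt norms, \eqref{eq:overlap} gives
\[
\tr(\Pi_T\Pi_{T'})=\|\Pi_T1_O\Pi_{T'}\|^2\le\|\Pi_T1_O\|^2\,\|1_O\Pi_{T'}\|^2\le\Delta\tr(\Pi_T1_{T'}).
\]
Next, $\sum_{T'}(\Pi_{T'}+E_{T'})=t\Pi$, so $\sum_{T'}\Pi_{T'}\le t\Pi-E_T$. As $G$ is transitive on the translates,
\[
\sum_{T'}\tr(\Pi_TE_{T'})=\sum_{T'}\tr(\Pi_{T'}E_T)\le t\Delta-\tr E_T^2<t\Delta .
\]
Inserting both bounds in \eqref{eq:trace}, we get $u<\frac{t}{t-1}\cdot\frac{\Delta}{1-\Delta}\le2$. Thus $u=1$.

This last case is covered by \cite{GGI}, and we recall the argument. Let $h$ span $V_T$, and choose a basis $h_1,\dots,h_s$ of the span of the translates of $h$ that consists of translates. Their supports cover $X$. If two points lay in the support of $h_i$ and in no other, their evaluation forms on this span would be proportional, against Lemma \ref{lem:matroid} a). So at most $s$ points are covered only once, and $s|T|\ge2n-s$. Since $s\le\alpha_Vn$, this gives $\Delta=\alpha_V|T|-1\ge1-\alpha_V>1/2$, a contradiction.

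c) We have $\alpha_V+\alpha_{V'}<1$. If $|T|>n/2$, add the two bounds from a). If $|T|\le n/2$, assume that $\alpha_V<1/2$, so that $\Delta_V(T)>1/2$ by b). Also $\Delta_{V'}(T)\ge1/2$, by b) if $\alpha_{V'}<1/2$ and by a) otherwise.
\end{proof}

\section{Properties of the one-step propagator}\label{sec:propagator}

We identify $\CC^X$ with the right $H$-invariant functions on $G$. This space is preserved by convolution on the left and by the modulus. Fix a class function $\psi$, let $\Psi$ and $\overline\Psi$ be convolution with $\psi$ and $\overline\psi$ on $\CC^X$, and put $Uf=|\Psi f|$. Both $\Psi$ and $\overline\Psi$ are scalar on each isotypic component of $\CC^X$.

Let $W$ be the sum of the components on which at least one of these two scalars is nonzero. It is closed under complex conjugation. Let $W_\RR$ be the space of its real elements, and let $d=\dim_\CC W=\dim_\RR W_\RR$. On $W$ we consider the linear and quadratic forms
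\[
a_x(f)=(\Psi f)(x),\qquad b_x(f)=(\overline\Psi f)(x),\qquad q_x=a_xb_x ,
\]
which we collect in maps $a,b,q:W\to\CC^X$. The pair $(a,b)$ is injective, and $q(f)=|\Psi f|^2$ for real $f$. The differential
\[
dq_f(v)=a(f)b(v)+b(f)a(v)
\]
is symmetric in $f$ and $v$. We say \emph{generic} for ``on a nonempty Zariski open set''. Generic linear independence of the $dq_x$ defines a $G$-invariant matroid on $X$, which is the same on $W$ and on $W_\RR$.

\subsection{Local phase retrieval}

\begin{proposition}\label{prop:rank} ({\bf Generic rank})
Suppose that $\Psi1=0$ and that $\Psi,\overline\Psi$ are linearly independent. Then the $2n$ forms $a_x,b_x$ are pairwise non-proportional. Moreover, either $dq$ has generic rank $d$, or it has generic rank $d-1$ and $\Psi\overline\Psi=0$.
\end{proposition}

\begin{proof}
Here $W\subset\CC_0^X$. A linear relation between $a_x$ and $b_x$ would hold at every point by transitivity, so there is none. Both forms are fixed by the stabilizer of $x$, and the first assertion follows from Lemma \ref{lem:matroid} a). Assume from now on that $dq_f$ is never injective.

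\emph{Step 1: the phases determine a generic signal up to scale.}
Let $W^\circ=\{f:q_x(f)\ne0\text{ for all }x\}$ and $\tau=b/a:W^\circ\to(\CC^*)^X$. For $z\in(\CC^*)^X$ put $K(z)=\{v\in W:b(v)=z\,a(v)\}$. Then
\[
\tau^{-1}(z)=K(z)\cap W^\circ,\qquad \ker dq_f=K(-\tau(f)).
\]
We claim that $K(\tau(f))=\CC f$ for generic $f$. Let $E_f$ be the image of the logarithmic differential of $\tau$, which is $v\mapsto b(v)/b(f)-a(v)/a(f)$. For generic $f$ the matroid of $E_f$ is $G$-invariant and has rank between $1$ and $d<n$, so it is connected. Let $f'\in K(\tau(f))$ be close to $f$. By the constant rank theorem, $E_{f'}=E_f$. On the other hand $a(f')=\sigma a(f)$ and $b(f')=\sigma b(f)$ for some $\sigma\in(\CC^*)^X$, so $E_{f'}=\sigma^{-1}E_f$. Hence $E_f$ is stable under multiplication by $\sigma$, and therefore by the indicators of its level sets. By connectedness $\sigma$ is constant, and the claim follows.

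Consequently $\tau$ induces a birational map from the projective space $\mathbb P(W)$ to the Zariski closure $\Sigma$ of $\tau(W^\circ)$.

\emph{Step 2: a birational involution.}
Over generic $f$, the spaces $K(-\tau(f))$ form a nonzero vector bundle. If one $a_x$ vanished on this bundle, all of them would by symmetry, and then so would the $b_x$. This is impossible. So $K(-\tau(f))$ meets $W^\circ$ for generic $f$, and therefore $-\Sigma=\Sigma$. By Step 1, $\ker dq_f$ is generically a line, and $dq$ has generic rank $d-1$.

The map $f\mapsto\tau^{-1}(-\tau(f))$ is a birational involution of $\mathbb P(W)$ commuting with $G$. Represent it by a homogeneous polynomial map $\xi:W\to W$ of degree $\nu+1\ge1$ whose components have no common factor. The map $\xi$ is dominant, so its Jacobian determinant $\Jac\xi$ is a nonzero polynomial of degree $d\nu$. We have $dq_f(\xi(f))=0$ identically. Since $a_x$ and $b_x$ are coprime,
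\begin{equation}\label{eq:theta}
a_x\circ\xi=\theta_xa_x,\qquad b_x\circ\xi=-\theta_xb_x
\end{equation}
for nonzero homogeneous polynomials $\theta_x$ of degree $\nu$.

\emph{Step 3: vanishing of the Jacobian.}
Put $\alpha=d/n$. In this step and the next we prove that every irreducible factor $\wp$ of $\prod_x\theta_x$ satisfies
\begin{equation}\label{eq:order}
\ord_\wp\Jac\xi>\alpha\sum_{x\in X}\ord_\wp\theta_x .
\end{equation}
For $T\subset X$ let
\[
W[T]=\{v\in W: a(v)\text{ and }b(v)\text{ are supported in }T\},\qquad \Gamma(T)=\alpha|T|-\dim W[T].
\]
Choose $s\in\CC$ such that $C=\Psi+s\overline\Psi$ is invertible on $W$. Then $C$ maps $W[T]$ into $W_T$. So $\Gamma(T)\ge\Delta_W(T)\ge0$, and $\Delta_W(T)>0$ for proper nonempty $T$ by Proposition \ref{prop:uncertainty} a).

For $l\ge1$ let $T_l=\{x:\ord_\wp\theta_x<l\}$, and write $T=T_1\ne X$ and $u=\dim W[T]$. By \eqref{eq:theta}, $\xi$ maps the hypersurface $\mathcal D=\{\wp=0\}$ into $W[T]$. It does not vanish identically on $\mathcal D$, so $u\ge1$ and $T\ne\emptyset$. Let $u'\le u$ be the generic rank of $\xi|_{\mathcal D}$.

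The annihilator of $W[T_l]$ is spanned by the $a_x,b_x$ with $x\notin T_l$. Its elements, composed with $\xi$, are therefore divisible by $\wp^l$. In a basis of $W^*$ adapted to these nested annihilators, the component $\xi_i$ is divisible by $\wp^{m_i}$, where exactly $u$ of the $m_i$ are zero and
\[
\sum_im_i=\sum_{l\ge1}\big(d-\dim W[T_l]\big)=\alpha\sum_x\ord_\wp\theta_x+\sum_{l\ge1}\Gamma(T_l).
\]
Take local coordinates $(\wp,y_2,\dots,y_d)$ at a generic point of $\mathcal D$. In the Jacobian matrix, multiply the column of derivatives in $\wp$ by $\wp$, and then divide row $i$ by $\wp^{m_i}$. The resulting matrix is holomorphic. Along $\mathcal D$ its $u$ rows with $m_i=0$ are $(0,\partial_y\xi_i)$, and these have rank at most $u'$. So its determinant is divisible by $\wp^{u-u'}$, and
\[
\ord_\wp\Jac\xi\ge\alpha\sum_x\ord_\wp\theta_x+\Gamma(T)+(u-u')-1 .
\]
This proves \eqref{eq:order} if $u'<u$ or if $\Gamma(T)>1$.

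\emph{Step 4: the remaining case does not occur.}
Suppose that $u'=u$ and $\Gamma(T)\le1$. Since $\Gamma(T)=\Delta_W(T)+(\dim W_T-u)$ and $\Delta_W(T)>0$, we must have $W_T=C\,W[T]$. Hence $\overline\Psi C^{-1}$ preserves $W_T$. This operator is scalar on isotypic components, so $W$ is the orthogonal sum of its eigenspaces $V_i$, which are $G$-invariant. It follows that
\[
W_T=\bigoplus_i(V_i)_T,\qquad \sum_i\Delta_{V_i}(T)=\Gamma(T)\le1 .
\]
By Proposition \ref{prop:uncertainty} a) and c), only one $(V_i)_T$ is nonzero. Call this eigenspace $V$. Then $W_T=V_T$ and $W[T]\subset V$.

On $V$ we have $\Psi=\mu C$ and $\overline\Psi=\mu'C$ for scalars $\mu,\mu'$. The space $W[T]$ is closed under conjugation, so it contains a nonzero real vector. The images of this vector under $\Psi$ and $\overline\Psi$ are conjugate, hence both nonzero, and thus $\mu\mu'\ne0$. For generic $v\in W[T]$, the support $T_0$ of $Cv$ satisfies $V_{T_0}=V_T$. For $w\in V$ we have $dq_v(w)=2\mu\mu'(Cv)(Cw)$. The matroid of $V$ is connected, so
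\begin{equation}\label{eq:big}
\rk dq_v\ge\dim V|_{T_0}>\dim V_{T_0}=u .
\end{equation}

On the other hand, $\xi:\mathcal D\to W[T]$ is a submersion at a generic $f\in\mathcal D$, and $v=\xi(f)$ is then generic in $W[T]$. Near $f$, the points $f'\in\mathcal D$ with $\xi(f')\in\CC^*v$ form a manifold of dimension $(d-1)-(u-1)=d-u$. Each of them satisfies $dq_v(f')=dq_{f'}(v)=0$. So $\rk dq_v\le u$, against \eqref{eq:big}. This proves \eqref{eq:order}.

\emph{Step 5: conclusion.}
If $\nu>0$, multiplying \eqref{eq:order} by $\deg\wp$ and summing over $\wp$ gives $d\nu>\alpha n\nu=d\nu$. Hence $\nu=0$, the map $\xi$ is linear, and the $\theta_x$ are nonzero constants. Since $\xi$ commutes with $G$ projectively, there is a linear character $\lambda$ of $G$ with $\theta_{gx}=\lambda(g)\theta_x$. It is trivial on all stabilizers, and these generate $G$. So we may normalize $\theta_x=1$ for all $x$. Now \eqref{eq:theta} reads $\Psi\xi=\Psi$ and $\overline\Psi\xi=-\overline\Psi$ on $W$. As $\Psi$ and $\overline\Psi$ commute, $\Psi\overline\Psi=\Psi\overline\Psi\xi=-\Psi\overline\Psi$.
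\end{proof}

\subsection{Iteration}

Put $\rho_x=\sqrt{q_x}$ on $W_\RR$, and $\rho^I=\prod_{x\in I}\rho_x$ for $I\subset X$.

\begin{lemma}\label{lem:roots}
Suppose that the forms $a_x,b_x$ are pairwise non-proportional. On any ball of $W_\RR$ where all the $q_x$ are positive, the $2^n$ functions $1/\rho^I$ are linearly independent over the rational functions.
\end{lemma}

\begin{proof}
The real-analytic functions on the ball form an integral domain. By unique factorization, no nonempty product of distinct $q_x$ is the square of a rational function. By Kummer theory, the $\rho_x$ generate an extension of degree $2^n$ of the field of rational functions, with basis $\{\rho^I\}$. Each $1/\rho^I$ is a nonzero rational multiple of $\rho^I$.
\end{proof}

Let $M$ be the orthogonal projection of $\CC^X$ onto the constants.

\begin{proposition}\label{prop:iterate} ({\bf Complex wavelets never stop})
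Suppose that, for some $m\ge1$, $U^mf$ is constant for every $f\in\RR^X$. Then $\Psi$ is either a multiple of $M$, or a complex multiple of a real matrix that annihilates the constants.
\end{proposition}

\begin{proof}
Assume that $\Psi$ has neither form. If $\Psi1=0$, Proposition \ref{prop:rank} applies. We first check that its conclusion also holds if $\Psi1\ne0$.

In that case we rescale so that $\Psi1=1$, and write $\Psi=A+iB$ with $A,B$ real. The map $U$ fixes $1$ and is smooth near $1\in\RR^X$, with derivative $A$. So $A^m$ takes values in the constants. Since $A$ is scalar on isotypic components, $A=M$, and hence $B\ne0$. Thus $W$ has coordinates $t=Mf\in\CC$ and $w=Bf\in B\CC^X\subset\CC_0^X$, in which $a_x,b_x=t\pm iw_x$. The forms $w_x$ are pairwise non-proportional by Lemma \ref{lem:matroid} a), and so are the $a_x,b_x$. At a generic point, a vector $(\dot t,\dot w)\in\ker dq$ satisfies $\dot w_x=-t\dot t/w_x$. Summing over $x$ gives $t\dot t\sum_x1/w_x=0$. The rational function $\sum_x1/w_x$ is nonzero, because its terms have distinct poles. So $dq$ has generic rank $d$.

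Lemma \ref{lem:roots} is therefore available, and there are two cases. For an ordered set $I\subset X$ we write $dq_I=\bigwedge_{x\in I}dq_x$.

\emph{Case 1: $dq$ has generic rank $d$.}
Let $\Pi$ be the orthogonal projection of $\RR^X$ onto $W_\RR$, let $e_x=\Pi\delta_x$, and define
\[
F:W_\RR\to W_\RR,\qquad F=\Pi U=\sum_x\rho_xe_x .
\]
The pull-back of the volume form under $F$ is
\[
2^{-d}\sum_{|I|=d}\det[e_I]\,\frac{dq_I}{\rho^I}.
\]
By Lemma \ref{lem:matroid} c), applied to the matroids of the $e_x$ and of the $dq_x$, some term is nonzero. By Lemma \ref{lem:roots}, the sum does not vanish identically on any ball. So $F$ maps every nonempty open set to a set with nonempty interior, and the same holds for $F^m$. But $F^m=\Pi U^m$, because $U\Pi=U$, and its image lies in a line. Since $d\ge2$, this is a contradiction.

\emph{Case 2: $\Psi1=0$, $\Psi\overline\Psi=0$, and $dq$ has generic rank $d-1$.}
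Let $V$ be the range of $\Psi$. Then $W=V\oplus\overline V$, and $\Psi:W_\RR\to V$ is a real-linear isomorphism. We use it to transfer $q_x$ and $\rho_x$ to $V$, so that $\rho_x(h)=|h(x)|$. We regard $V$ as a Euclidean space of dimension $d$, with inner product $(\cdot,\cdot)=\re\langle\cdot,\cdot\rangle$. Let now $e_x$ be the orthogonal projection of $\delta_x$ onto $V$. Then
\[
(h,e_x)=\re h(x),\qquad (h,ie_x)=\im h(x).
\]
Since $V\cap\overline V=0$, the $e_x$ span $V$ over $\RR$. Put $\Phi=\sum_x\rho_xe_x$, and let $\TT$ be the unit circle.

We claim that $\TT\cdot\Phi(\mathcal O)$ has nonempty interior for every nonempty open $\mathcal O\subset V$. This suffices. Indeed, the map $F(h)=\Psi|h|=\Psi\Phi(h)$ is constant on $\TT$-orbits, and $\Psi$ is a complex-linear automorphism of $V$. By induction, $\TT\cdot F^m(V)$ has nonempty interior. But $F^m(\Psi f)=\Psi U^mf=0$ for every real $f$.

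If the claim fails, then on some ball the vector $i\Phi$ and the image of $d\Phi$ never span $V$. Expanding the determinant, we obtain on that ball the identity of $(d-1)$-forms
\[
\sum_{|I|=d-1}\ \sum_{y\in X}\det[e_I,ie_y]\,\frac{\rho_y}{\rho^I}\,dq_I=0 .
\]
Here $\rho_y/\rho^I$ equals $1/\rho^{I\setminus\{y\}}$ if $y\in I$, and $q_y/\rho^{I\cup\{y\}}$ otherwise. By Lemma \ref{lem:roots}, for every $Z$ of size $d-2$ the coefficient of $1/\rho^Z$ vanishes:
\begin{equation}\label{eq:wedge}
dq_Z\wedge\sum_{y\in X}c_y\,dq_y=0,\qquad c_y=\det[e_Z,e_y,ie_y].
\end{equation}
This identity is polynomial, so it holds on all of $V$.

By Lemma \ref{lem:matroid} c), there is a set $I$ of size $d-1$ for which the $e_x$ are independent over $\RR$ and the $dq_x$ are generically independent. The real span of $e_I$ has odd dimension, so it does not contain $ie_{y_0}$ for some $y_0\in I$. Take $Z=I\setminus\{y_0\}$. Then $c_{y_0}\ne0$. The orthogonal complement of $e_Z$ is the real plane of those $h\in V$ that are purely imaginary on $Z$. For a suitably scaled basis $h_1,h_2$ of this plane,
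\begin{equation}\label{eq:c}
c_y=(h_1,e_y)(h_2,ie_y)-(h_2,e_y)(h_1,ie_y)=\im\big(\overline{h_1(y)}\,h_2(y)\big).
\end{equation}

We wish to evaluate \eqref{eq:wedge} at $h_1$, but $h_1$ may have zeros in $Z$. For every nonempty $Z'\subset Z$, some $h\in V$ is purely imaginary and not identically zero on $Z'$. Otherwise $V|_{Z'}$ would have real dimension at most $|Z'|$. The $|Z'|$ functions $q_z$, $z\in Z'$, factor through this space and are $\TT$-invariant, so their differentials would be dependent, against the choice of $I$. Applying this observation repeatedly to the points of $Z$ where all previous terms vanish, we construct a polynomial curve
\[
h_\varepsilon=h_1+\varepsilon h'+\varepsilon^2h''+\cdots
\]
such that, for every $z\in Z$, the polynomial $h_\varepsilon(z)$ is nonzero and its lowest nonzero coefficient is purely imaginary.

As $\varepsilon\downarrow0$, the form $dq_z/(2\rho_z)$ at $h_\varepsilon$ tends to $v\mapsto\pm\im v(z)$. These limits are independent, because the $ie_z$ are. Dividing \eqref{eq:wedge} by $\rho^Z$ and passing to the limit, we find that the form $\sum_yc_y\,dq_y$ at $h_1$ vanishes on every $v\in V$ that is real on $Z$. Taking $v=-ih_2$ and using \eqref{eq:c}, we get
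\[
0=2\sum_yc_y\re\big(-i\,\overline{h_1(y)}\,h_2(y)\big)=2\sum_yc_y^2 .
\]
This contradicts $c_{y_0}\ne0$, and proves the claim.
\end{proof}

\section{Characterization of networks of finite depth}\label{sec:main}

\begin{theorem}\label{th:main} ({\bf Exact invariance})
For a finite group $G$, the following are equivalent.
\begin{itemize}
\item[i)] $G$ is nilpotent.
\item[ii)] Some covering kernel has $D(\gamma)<\infty$.
\item[iii)] For some admissible covering kernel and some $m$, we have $S[p]L_gf=S[p]f$ for all $p\in\Lambda_J^m$, $g\in G$ and $f\in L^2(G)$.
\item[iv)] For some covering kernel and some $m$, we have $\sum_{l=0}^m\sum_{p\in\Lambda_J^l}\|S[p]f\|^2=\|f\|^2$ for all $f\in L^2(G)$.
\end{itemize}
If the wavelets $\psi_1,\dots,\psi_J$ are required to be real valued, each of ii), iii) and iv) is equivalent to $|G|$ being a power of $2$.
\end{theorem}

\begin{proof}
Suppose that $G$ is nilpotent. Fix $0<t<1$, take the wavelets $t\,d_r\chi^r$ for $r\ne1$, and let $\gamma_0(1)=1$ and $\gamma_0(r)=\sqrt{1-t^2}$ for $r\ne1$. This is an admissible character kernel, so ii) and iii) hold by Theorem \ref{th:central} and \eqref{eq:invariance}. Its wavelets annihilate the constants, so iv) follows from \eqref{eq:energy}. By \eqref{eq:invariance} and \eqref{eq:energy}, each of iii) and iv) implies ii) for the same kernel.

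Assume now that $\gamma$ is covering, that $D(\gamma)<\infty$, and that $G$ is not nilpotent. Then, for some prime $\ell$, a Sylow $\ell$-subgroup $P$ is not normal. Let $H$ be a maximal subgroup containing the normalizer $N_G(P)$, and let $X=G/H$. The group $P$ fixes exactly one point $x_0$ of $X$. Indeed, if $P$ fixes $gH$, then $g^{-1}Pg$ and $P$ are Sylow subgroups of $H$. So $g^{-1}Pg=hPh^{-1}$ for some $h\in H$, whence $gh\in N_G(P)$ and $g\in H$. In particular $H$ is not normal, and Section \ref{sec:propagator} applies.

Let $\Psi_j$ be convolution with $\psi_j$ on $\CC^X$. We apply Proposition \ref{prop:iterate} to the paths $(j,\dots,j)$. It shows that each $\Psi_j$ is a multiple of $M$, or a multiple of a real matrix annihilating the constants. In the second case the range of $\Psi_j$ lies in $\CC_0^X$.

Let $f\in\RR^X$ be $P$-invariant and nonconstant. Since $\gamma$ is covering, some $\Psi_jf$ is nonconstant. It is then a nonzero multiple of a nonzero real $P$-invariant function $h$ with sum zero. If $|h|$ were constant, we could rescale $h$ to take the values $\pm1$. All orbits of $P$ other than $\{x_0\}$ have size divisible by $\ell$, so we would have
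\[
0=\sum_{x\in X}h(x)\equiv h(x_0)=\pm1\pmod\ell ,
\]
which is absurd. Thus $U[j]f$ is again real, $P$-invariant and nonconstant. Starting from $f=\delta_{x_0}$, we obtain nonconstant signals at every depth. This contradiction proves that ii) implies i).

It remains to treat real wavelets. Suppose that a covering kernel with real wavelets has finite depth. Then $G$ is nilpotent. If it is not a $2$-group, it has a quotient $G/N$ of odd prime order, and we restrict the network to real functions on $G/N$. If $\Psi_j1\ne0$, we rescale so that $\Psi_j1=1$. Then $U[j]=\Psi_j$ near $1$, so a power of $\Psi_j$ takes values in the constants, and hence so does $\Psi_j$. Therefore, for nonconstant $f$, some $\Psi_jf$ is real, nonzero and of sum zero. On a set of odd size such a function cannot have constant modulus. Again we obtain nonconstant signals at every depth, a contradiction.

Conversely, let $G$ be a $2$-group. In the kernel chosen at the start of the proof, replace the two wavelets of each pair of conjugate nonreal characters by their sum. The new wavelets are real. Let $f$ be invariant under a normal subgroup $N\ne G$, and let $gN$ be a central involution of $G/N$. For each $j$, either $\psi_j*f=0$, or the characters in $\psi_j$ are characters of $G/N$ and $L_g\psi_j=\pm\psi_j$. So $U[j]f$ is invariant under the larger normal subgroup $\langle N,g\rangle$. Hence $D(\gamma)<\infty$, and iii) and iv) follow as before.
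\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Character wavelets}

\begin{example}
By Theorem \ref{th:central}, character wavelets give depth $2$ on the Heisenberg group over any finite field, and depth $c$ on the dihedral group of order $2^{c+1}$. On a group with trivial centre, such as $S_n$ for $n\ge3$, no nontrivial translation ever fixes a whole layer.

For $\operatorname{Aff}(\mathbb F_\ell)$, with $\ell$ an odd prime, an infinite path can be written down. The irreducible character $\chi$ of degree $\ell-1$ equals $-1$ on the nontrivial translations and vanishes outside the translation subgroup. So $\langle|\chi|,\chi\rangle=1-2/\ell$, and the wavelet $\psi_j=(\ell-1)\chi$ gives
\[
U[j]^m\chi=(1-2/\ell)^{m-1}|\chi|,\qquad m\ge1 .
\]
\end{example}

\subsection{Changing the architecture}

Theorem \ref{th:main} depends on two features of the construction in \cite{ABH}: the filters are class functions, and the same kernel is used at every node. Neither can be dropped.

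\begin{example}\label{ex:solvable}
Let $G$ be solvable, with derived series $G=G_0\supset\dots\supset G_s=\{1\}$. For each nontrivial linear character $\lambda$ of $G_i$, let $\psi_{i,\lambda}$ equal $[G:G_i]\lambda$ on $G_i$ and zero elsewhere. These filters need not be class functions. Convolution with each of them is an orthogonal projection. Their sum over $\lambda$ is the average over $G_{i+1}$ minus the average over $G_i$. Together with $\phi=1$, they therefore form a Parseval filter bank.

The function $|\psi_{i,\lambda}*f|$ is $G_i$-invariant, so it is annihilated by every $\psi_{i',\lambda'}$ with $i'\ge i$. The index $i$ decreases strictly along any path with nonzero output, and all signals at depth $s$ are constant. For instance, $\operatorname{Aff}(\mathbb F_\ell)$ has such a network of depth $2$.
\end{example}

\begin{example}\label{ex:dihedral}
Let $G$ be the dihedral group of order $14$, which is not nilpotent. We construct a network of depth $5$ in which every node uses a covering kernel, depending on the node. An even function on the rotation subgroup $\ZZ/7\ZZ$, extended by zero, is a class function. Up to a constant factor, it acts by circular convolution on each of the two cosets.

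Use character wavelets in the first two layers. The sign character always produces a constant, so we ignore its outputs. The signals entering the second layer are real. Hence the output of the two-dimensional character with frequencies $\pm r$ has the form $|A\sin(2\pi rx/7+\varphi)|$ on each coset. In the variable $y=2rx\in\ZZ/7\ZZ$, and with $c(y)=|\sin(\pi y/7)|$, this is a translate of
\[
\beta\,c(y)+\beta'c(y-1),\qquad \beta,\beta'\ge0 .
\]
Let $|z|=1$ and $\re z=-3/4$, and define the even function $s$ by
\[
s(0)=s(\pm2)=1,\qquad s(\pm1)=z,\qquad s(\pm3)=\overline z .
\]
It has modulus one and sum zero. For $\omega\in\frac{2\pi}7\ZZ$, the discrete Fourier transforms satisfy
\[
\widehat c(\omega)=\frac{\sin(\pi/7)}{\cos\omega-\cos(\pi/7)},\qquad \im\widehat s(\omega)=2(\im z)(\cos\omega-\cos3\omega).
\]
So there is an even function $\kappa$ with $\kappa*c=s$, and neither $\widehat\kappa$ nor $\widehat s$ vanishes at a nonzero frequency. After scaling, each of $\kappa$ and $s$ forms a covering kernel together with the sign character and a low-pass filter.

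Use $\kappa$ in the third layer and $s$ in the fourth, both in the variable $y$ determined by the path. The ratio $s(y)/s(y-1)$ is $z$ or $\overline z$ for all $y\ne4$. So $|\beta s(y)+\beta's(y-1)|$ is a constant plus a multiple of a point mass. Convolution with $s$ turns this into a multiple of a translate of $s$. The signals at depth $4$ are therefore constant on each coset, and one more layer of character wavelets makes them constant.
\end{example}

\begin{remark}
Two questions are not settled here. We do not know whether, on a nilpotent group, some covering kernel can have depth smaller than the nilpotency class. Nor do we know whether solvability is necessary for a finite network when the filters are arbitrary, as in Example \ref{ex:solvable}.
\end{remark}

\end{document}
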